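\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ep}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}{\mathbb{P}}

\title{SIS epidemics with Poisson replacements: An elementary proof of the expectation bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns an SIS epidemic below threshold on a fixed undirected network, in which uniformly chosen agents are replaced at Poisson times by newcomers with independent, identically distributed infection probabilities. Vizuete, Frasca and Panteley bounded the long-run expectation of its mean square infection level by means of a stochastic differential equation. We prove the same bound, together with its finite-time version, by applying the fundamental theorem of calculus to each agent from its arrival onwards. The proof needs no computation of jumps, no stochastic calculus and no comparison lemma. When all agents have the same weighted degree, as in the original setting, the argument also applies to pairs of agents and slightly improves the known bound on the second moment.
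\end{abstract}

\section{Introduction}

The SIS (Susceptible-Infected-Susceptible) model describes infections that leave no immunity. On a fixed population, its behavior is decided by the largest eigenvalue of the contact network: below a threshold, the disease dies out \cite{LY}. If the population is continually renewed, newcomers keep importing the disease, and one asks instead how high the level of infection remains.

Questions of this kind belong to the theory of \emph{open multi-agent systems}. A common method is to choose a scalar function of the state, compute its mean change at each event, and solve the resulting recursion or differential inequality \cite{HM,VH}. Vizuete, Frasca and Panteley \cite{VFP} used this method for an SIS epidemic below threshold on a fixed network, with uniformly chosen agents replaced at Poisson times. Their main theorem bounds the asymptotic expectation of the mean square infection level $V$. Its proof computes the mean jump of $V$, takes expectations in a Poisson-driven stochastic differential equation, exchanges expectation and derivative, and applies the Comparison Lemma. Dynkin's formula and Gr\"onwall's inequality would package these steps more briefly, but would not remove them.

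A different method, standard in the study of stochastic resetting, is to look back to the last reset \cite{EMS}. It does not apply directly when interacting components are reset one at a time, because the system as a whole never restarts \cite{MR}. In open systems, a related idea appears in \cite{MH}, where the probability that an agent has survived since a given instant is used to obtain performance limits for consensus.

In this paper, we show that looking back to the last replacement of each agent is nevertheless enough to prove the theorem of \cite{VFP}. The interactions leave a remainder for each agent, which has no definite sign. However, all agents have the same chance of surviving from time $s$ to time $t$, whatever their states. In expectation the remainders are therefore added with equal weights, and their sum is nonpositive by the usual estimate for a closed network. Sections~\ref{sec:closed} and~\ref{sec:open} give this estimate and the model, and Section~\ref{sec:first} gives the proof. Section~\ref{sec:second}, which the main theorem does not need, treats the second moment on networks with equal weighted degrees. As in \cite{VFP}, all bounds concern the process with replacements, whose size is constant.

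\section{SIS model on closed networks}\label{sec:closed}

Let $A=[a_{ij}]$ be a symmetric $n\times n$ matrix with nonnegative entries and largest eigenvalue $\lambda_1$. Given an infection rate $\beta>0$ and a recovery rate $\delta>0$, the infection probabilities $x_i$ obey
\begin{equation}\label{eq:sis}
\dot x_i=-\delta x_i+\beta(1-x_i)(Ax)_i,\qquad i=1,\dots,n.
\end{equation}
The cube $[0,1]^n$ is invariant, since $\dot x_i\ge0$ on the face $x_i=0$ and $\dot x_i<0$ on the face $x_i=1$. We write the stability condition $\lambda_1\beta/\delta<1$ as
\begin{equation}\label{eq:stab}
\kappa:=\delta-\beta\lambda_1>0,
\end{equation}
and measure the infection by $V(x)=\frac1n\|x\|^2\in[0,1]$.

Along a solution of \eqref{eq:sis},
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\left(e^{2\kappa s}x_i^2\right)=e^{2\kappa s}h_i(x),
\end{equation}
where $h_i(x):=2\beta x_i\big((1-x_i)(Ax)_i-\lambda_1x_i\big)$. Since $1-x_i\le1$, we have on $[0,1]^n$
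\begin{equation}\label{eq:diss}
\sum_i h_i(x)\le2\beta\left(x^TAx-\lambda_1\|x\|^2\right)\le0.
\end{equation}
This is the classical estimate $\dot V\le-2\kappa V$ \cite{KBG}, from which \cite{VFP} also starts.

\section{Open SIS epidemics with replacements}\label{sec:open}

We now state the replacement model of \cite{VFP}, with its independence conventions made explicit.

\begin{definition}[Replacement]
To replace agent $j$ with value $\theta$ is to set $x_j$ equal to $\theta$, leaving the other coordinates and the matrix $A$ unchanged.
\end{definition}

\begin{assumption}[Replacement process]\label{ass}
At the $k$-th instant of a Poisson process of rate $\mu>0$, agent $J_k$ is replaced with value $\Theta_k$. Each $J_k$ is uniform on $\{1,\dots,n\}$. Each $\Theta_k$ is a copy of a random variable $\Theta\in[0,1]$ with mean $m$ and variance $\sigma^2$. The Poisson process, the $J_k$, the $\Theta_k$ and $x(0)\in[0,1]^n$ are mutually independent. The path $x(\cdot)$ is right-continuous and follows \eqref{eq:sis} between replacements.
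\end{assumption}

We use the constants
\[
\nu=\frac{\mu}{n},\qquad \gamma=\nu+2\kappa,\qquad
B=\frac{\nu\,\Ep{\Theta^2}}{\gamma}=\frac{\mu(\sigma^2+m^2)}{\mu+2n\kappa}.
\]
The setting of \cite{VFP} is the special case in which $\Theta$ has a continuous distribution and
\begin{equation}\label{eq:special}
n=n_0,\quad A=p(\mathbf 1\mathbf 1^T-I),\quad \beta=\bar\beta/n_0,\quad\delta=\bar\delta,
\end{equation}
so that $\lambda_1=p(n_0-1)$.

\section{First moment}\label{sec:first}

In the following statement, \eqref{eq:main} is Theorem~1 of \cite{VFP}, and \eqref{eq:finite} is the finite-time estimate obtained there in its proof.

\begin{theorem}[Expectation]\label{thm}
Let $A$ be symmetric and nonnegative. Under \eqref{eq:stab} and Assumption~\ref{ass}, for all $t\ge0$,
\begin{equation}\label{eq:finite}
\Ep{V(x(t))}\le e^{-\gamma t}\,\Ep{V(x(0))}+(1-e^{-\gamma t})B.
\end{equation}
Hence $\limsup_{t\to\infty}\Ep{V(x(t))}\le B$, which in the case \eqref{eq:special} reads
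\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\Ep{V(x(t))}\le\frac{\mu(\sigma^2+m^2)}{\mu+2n_0\bar\delta-2\bar\beta p(n_0-1)}.
\end{equation}
\end{theorem}

\vspace{1mm}

\begin{proof}
Fix $t$. Let $S_i$ be the last time in $(0,t]$ at which agent $i$ is replaced, and let $S_i=0$ if there is none. For $s\in[0,t]$, the event $\{S_i\le s\}$ says that $i$ is not replaced in $(s,t]$. It involves only replacements after $s$, so it is independent of $x(s)$. Since $i$ is replaced at Poisson rate $\nu$,
\begin{equation}\label{eq:surv}
\Prob(S_i\le s)=e^{-\nu(t-s)}.
\end{equation}
On $[S_i,t]$ the coordinate $x_i$ is continuous and piecewise $C^1$, so integrating \eqref{eq:deriv} gives
\begin{multline}\label{eq:life}
x_i(t)^2=e^{-2\kappa(t-S_i)}x_i(S_i)^2\\
+\int_0^t\mathbf 1_{\{S_i\le s\}}\,e^{-2\kappa(t-s)}h_i(x(s))\,ds.
\end{multline}

The integrand is bounded. By Fubini's theorem, independence and \eqref{eq:surv}, the integral has expectation
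\[
\int_0^te^{-\gamma(t-s)}\,\Ep{h_i(x(s))}ds,
\]
and the sum of these quantities over $i$ is nonpositive by \eqref{eq:diss}.

In the first term of \eqref{eq:life}, $x_i(S_i)$ is $x_i(0)$ if $S_i=0$ and a fresh copy of $\Theta$ otherwise, in both cases drawn independently of $S_i$. By \eqref{eq:surv}, this term has expectation
\[
e^{-\gamma t}\,\Ep{x_i(0)^2}+\Ep{\Theta^2}\int_0^t\nu e^{-\gamma(t-s)}ds.
\]
The last summand equals $(1-e^{-\gamma t})B$, so averaging over $i$ gives \eqref{eq:finite}.
\end{proof}

The proof also explains the constant. We have $B=\Ep{(\Theta e^{-\kappa\tau})^2}$, where $\tau$ is exponential with rate $\nu$ and independent of $\Theta$. This is the mean square state of an isolated agent that arrived $\tau$ time units ago and has been recovering at rate $\kappa$. For $A=0$ every $h_i$ vanishes, and \eqref{eq:finite} is an equality.

\begin{remark}[Other replacement times]
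The sign of the remainder does not depend on the Poisson law. Let the replacement instants be distinct, positive, finite in number on bounded intervals, and independent of the other data. Given these instants, $\{S_i\le s\}$ is independent of $x(s)$ and has probability $(1-1/n)^N$, where $N$ is the number of instants in $(s,t]$. This is again the same for all $i$, so \eqref{eq:life} and \eqref{eq:diss} still give
\[
\Ep{V(x(t))}\le\frac1n\sum_i\Ep{e^{-2\kappa(t-S_i)}x_i(S_i)^2}.
\]
\end{remark}

\section{Second moment}\label{sec:second}

In \cite[Proposition~4]{VFP}, the second moment of $V$, and through it the variance, is bounded in the case \eqref{eq:special} by means of It\^o's formula for jump processes. We can instead follow each pair of agents from the arrival of its younger member. Set
\[
C=\frac{\nu\,\Ep{\Theta^4}}{\nu+4\kappa}.
\]

\begin{proposition}[Second moment]\label{prop}
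Under the hypotheses of Theorem~\ref{thm}, suppose that all rows of $A$ have the same sum, as in \eqref{eq:special}. Then
\begin{equation}\label{eq:second}
\limsup_{t\to\infty}\Ep{V(x(t))^2}\le\frac{n-1}{n}B^2+\frac Cn.
\end{equation}
\end{proposition}

\vspace{1mm}

\begin{proof}
The common row sum is $\lambda_1$. The symmetry of $A$ and the inequality $x_i^3x_j\le(3x_i^4+x_j^4)/4$ give
\begin{equation}\label{eq:diss4}
\sum_ix_i^2h_i(x)\le2\beta\Big(\sum_{i,j}a_{ij}x_i^3x_j-\lambda_1\sum_ix_i^4\Big)\le0.
\end{equation}
Fix $t$ and let $S_{ij}=\max(S_i,S_j)$. As in \eqref{eq:life},
\begin{multline*}
(x_i^2x_j^2)(t)=R_{ij}\\
+\int_0^t\mathbf 1_{\{S_{ij}\le s\}}\,e^{-4\kappa(t-s)}(h_ix_j^2+x_i^2h_j)\,ds,
\end{multline*}
where $R_{ij}=e^{-4\kappa(t-S_{ij})}(x_i^2x_j^2)(S_{ij})$ and the integrand is evaluated at $x(s)$. Write $w=e^{-\nu(t-s)}$. The event $\{S_{ij}\le s\}$ is independent of $x(s)$, and its probability is $w$ if $i=j$ and $w^2$ otherwise. By \eqref{eq:diss} and \eqref{eq:diss4},
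\begin{multline*}
\sum_{i,j}\Prob(S_{ij}\le s)\,(h_ix_j^2+x_i^2h_j)\\
=2w^2\|x\|^2\sum_ih_i+2(w-w^2)\sum_ix_i^2h_i\le0.
\end{multline*}
Therefore $n^2\,\Ep{V(x(t))^2}\le\sum_{i,j}\Ep{R_{ij}}$.

For $i=j$, the computation in the proof of Theorem~\ref{thm} gives $\Ep{R_{ii}}\le e^{-\nu t}+C$.

Let $i\ne j$. The event $S_{ij}=0$ contributes at most $e^{-2\nu t}$ to $\Ep{R_{ij}}$. On $(0,t)$, the time $S_{ij}$ has density $2\nu e^{-2\nu(t-s)}$. Given $S_{ij}=s$, one of the two agents, each with probability $1/2$, receives a fresh copy of $\Theta$, and the other keeps its value. This conditioning concerns only replacements in $[s,t]$. By the independence of Poisson increments, $x(s^-)$ thus retains its unconditioned law, which is that of $x(s)$. Hence
\begin{multline*}
\Ep{R_{ij}}\le e^{-2\nu t}\\
+\nu\,\Ep{\Theta^2}\int_0^te^{-2\gamma(t-s)}\,\Ep{x_i(s)^2+x_j(s)^2}ds.
\end{multline*}
We have $\nu\,\Ep{\Theta^2}=\gamma B$ and $\sum_{i\ne j}(x_i^2+x_j^2)=2n(n-1)V(x)$, and \eqref{eq:finite} gives $\Ep{V(x(s))}\le B+e^{-\gamma s}$. It follows that
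\[
\sum_{i\ne j}\Ep{R_{ij}}\le n(n-1)\left(e^{-2\nu t}+B^2+2Be^{-\gamma t}\right).
\]
Adding the $n$ diagonal terms, dividing by $n^2$ and letting $t\to\infty$ proves \eqref{eq:second}.
\end{proof}

In our notation, the bound of \cite[Proposition~4]{VFP} is \eqref{eq:second} with $C$ replaced by $\nu(\Ep{\Theta^4}+B)/(2\gamma)$. The definition of $C$ gives $C=\nu(\Ep{\Theta^4}+C)/(2\gamma)$, and $C\le B$ because $\Theta^4\le\Theta^2$ and $\kappa>0$. Thus \eqref{eq:second} implies that bound and the variance bound deduced from it. The improvement is strict unless $\Theta=0$ almost surely.

\section{Numerical results}

We evaluate the bounds on the example simulated in \cite{VFP}, where $n_0=50$, $p=0.5$, $\bar\beta=0.1$, $\bar\delta=0.075$, $\mu=7$ and $\Theta$ is uniform on $[0,1]$. Here $\kappa=0.026$, $\nu=0.14$ and $\gamma=0.192$. The bound on the expectation is $B=35/144\approx0.2431$, as in \cite{VFP}. The bound \eqref{eq:second} is about $0.0602$, against $0.0611$ for the earlier one, so the numerical gain is small.

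\section{Conclusion}

We proved the expectation bound of \cite{VFP}, for an SIS epidemic below threshold on a fixed undirected network with uniform Poisson replacements, by averaging the pathwise identity \eqref{eq:life}. On networks with equal weighted degrees, the corresponding identity for pairs bounds the second moment.

The argument relies on all agents having the same chance of survival, independently of their states. Replacement rates that depend on the infection, and populations of varying size, are not covered and are left for future work.

\end{document}
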